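# A realisation theory for stationary spatio-temporal Gaussian fields with local dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatio-temporal covariance models are often defended or rejected on physical grounds. We study which covariances of stationary Gaussian fields on $\mathbb R^d\times\mathbb R$ can be produced by causal, spatially local dynamics, when the observed field may be coupled to hidden fields. Call a spectral density regular if it is positive and has an expansion in integer powers at high temporal frequencies, with polynomial bounds in the wave number. For regular spectra, we prove that dynamics with local noise and square-integrable drifts exist if and only if the covariance has no ridges. For spectra that are regular or spatially isotropic, a finite stable system of linear constant-coefficient stochastic partial differential equations exists if and only if the covariance has no ridges and satisfies a stable Yule–Walker differential equation. The system needs at most one more component than the temporal order of that equation, and this bound is sharp. As applications, we classify the diffusion-based extensions of Matérn fields, determine the smoothness pairs that finite systems with Matérn spatial marginals can attain on the plane, and construct finite-speed dynamics for every Matérn covariance of integer operator order.

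## 1 Introduction

### 1.1 Physically motivated spatio-temporal models

A spatio-temporal random effect usually stands in for a physical process, and it is an old principle that its covariance should be one that such a process could have. Whittle (1954, 1963) derived covariances from stochastic partial differential equations (SPDEs), and doubted that a physical mechanism could lie behind the exponential covariance on the plane. Jones and Zhang (1997) criticised separable models on similar grounds. Stein (2005) raised a seemingly different objection: many space-time covariances have *ridges*, along which they fail to be smooth away from the origin.

Lindgren et al. (2020) followed this principle when they introduced the diffusion-based extension of the Matérn field, DEMF$(\alpha_t,\alpha_s,\alpha_e)$. After rescaling space, time and amplitude, its spectral density is

$$
S(\xi,\omega)=\lambda^{-\alpha_e}(\omega^2+\lambda^{\alpha_s})^{-\alpha_t},\qquad \lambda=1+|\xi|^2. \tag{1}
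$$

Here $\alpha_s,\alpha_e\ge0$, $\alpha_t>1/2$ and $\alpha_e+\alpha_s(\alpha_t-1/2)>d/2$. They suggest DEMF(1,2,1) as a default on the plane, and raise the question of which forms of non-separability arise naturally.

### 1.2 The realisation problem

Dynamical constructions start from an equation and compute its covariance; see also Sigrist et al. (2015), Hristopulos and Tsantili (2015) and Carrizo Vergara et al. (2022). We consider the converse problem: given a covariance, decide whether any causal and local mechanism produces it. This cannot be read off from the equation that defines a model, since a non-local equation for one field might result from eliminating hidden fields in a local system.

Without the spatial variable, the answer is classical. A stationary Gaussian process is the output of a finite stable linear system driven by white noise exactly when it has a rational spectral density (Doob, 1944; Anderson, 1969; Lindquist and Picci, 2015). This result can be applied to each wave number separately (Särkkä et al., 2013), but the resulting spatial operators are in general non-local. Furset et al. (2026) develop ARMA approximations of (1), which address its temporal structure. Rozanov (1977) characterised the stationary fields with a local precision operator, a property that makes no reference to causality.

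The closest earlier work that we know of is in multidimensional systems theory. Pillai and Willems (2002) used Hilbert's seventeenth problem to factorise positive polynomials for systems of partial differential equations with latent variables, and we borrow this idea. Their factors are rational and need not define a stable evolution. Geronimo and Woerdeman (2004) determined when a positive trigonometric polynomial in two variables has a single stable factor, which corresponds to a model without hidden fields.

### 1.3 Results

We obtain two characterisations. For regular spectra, in the sense of Section 2.1, local dynamics with square-integrable drifts exist exactly when the covariance has no ridges. Thus Whittle's physical requirement and an averaged form of Stein's analytic requirement coincide. For regular or spatially isotropic spectra, finitely many linear equations suffice exactly when the covariance also satisfies a stable Yule–Walker equation. The main difficulty is to make a spectral factorisation depend polynomially on the wave number. We show that this can be impossible with the classical number of state components, and that one more component is enough.

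It follows that neither DEMF(1,2,1) nor any separable member of (1) has local dynamics in this sense, even if non-linear and non-Gaussian mechanisms are allowed. The only members generated by finite systems are the iterated diffusions, with $\alpha_e=0$, integer $\alpha_t$ and even $\alpha_s$.

### 1.4 Outline

Section 2 defines the two notions of local dynamics, and Section 3 characterises them. Section 4 applies the results to the family (1) and constructs local models with Matérn marginals. Section 5 is a discussion. The algebraic tools are developed in Appendix A, and the proofs are collected in Appendix B.

## 2 Local dynamics

### 2.1 Fields and spectra

By a *field* we mean a non-zero, real, centred, stationary Gaussian process $u(s,t)$ on $\mathbb R^d\times\mathbb R$ with covariance

$$
R(s,t)=\int e^{i(\xi\cdot s+\omega t)}S(\xi,\omega)\,d\xi\,d\omega ,
$$

where $S\ge 0$ is integrable and $S(-\xi,-\omega)=S(\xi,\omega)$. The field is *isotropic* if $S$ depends on $\xi$ only through $|\xi|$.

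We write $\mathbb N=\{1,2,\dots\}$, $L=1-\Delta$ and $D=\omega^2+\lambda^2$. A real even polynomial in $\xi$ is identified with the differential operator that has it as symbol, so $\lambda$ corresponds to $L$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. A *weight* is a function $M\lambda^M$ with $M\in\mathbb N$.

**Definition 1.** A field, or its spectral density, is *regular* of order $k\in\mathbb N$ if $S$ is continuous and there are weights $\mu,\mu_J$ and functions $c_j(\xi)$ such that

$$
\mu^{-1}\le(1+\omega^2)^kS\le\mu, \tag{2}
$$

$$
\Big|S-\sum_{j=2k}^{J-1}c_j(\xi)\,\omega^{-j}\Big|\le\mu_J|\omega|^{-J}\qquad\text{for all } |\omega|\ge1,\ J\ge 2k. \tag{3}
$$

All models (1) with $\alpha_t\in\mathbb N$ are regular. They remain regular when constant advection or anisotropic diffusion is added.

For $\phi\in C_c^\infty(\mathbb R^d)$, let $u(\phi,t)=\int\phi(s)u(s,t)\,ds$, and put $r_{\phi\psi}(t)=\operatorname{cov}\{u(\phi,t),u(\psi,0)\}$.

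**Definition 2.** A field is *ridge-free* if $r_{\phi\psi}\in C^\infty(\mathbb R)$ whenever $\phi$ and $\psi$ have disjoint supports.

This is a spatially averaged version of the requirement of Stein (2005). It holds whenever $R$ is smooth away from the origin.

### 2.2 Finite systems

Consider an $n$-component system

$$
\partial_tX=A(\nabla)X+\eta,\qquad u=C(\nabla)X, \tag{4}
$$

where $A$ is a matrix and $C$ a row vector of real polynomials. We require that the eigenvalues of $A(i\xi)$ have negative real parts for every $\xi\in\mathbb R^d$. The real stationary Gaussian noise $\eta$ is white in time and independent between disjoint spatial regions. That is, its spectral density $\Sigma(\xi)$ is a positive semi-definite matrix of polynomials. This includes random sources, and random fluxes such as the divergence of a vector white noise.

The stationary solution $X$ exists as a generalised field, and

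$$
S=h\Sigma h^*,\qquad h=C(i\xi)\{i\omega I-A(i\xi)\}^{-1}. \tag{5}
$$

**Definition 3.** A field is *finitely generated* if its spectral density has the form (5).

A real polynomial $p(\zeta,z)$ is *stable of degree $n$* if it is monic of degree $n$ in $z$ and the roots of $p(i\xi,\cdot)$ have negative real parts for all $\xi\in\mathbb R^d$. We abbreviate $|p(i\xi,i\omega)|^2$ to $|p|^2$.

### 2.3 General local dynamics

The next definition does not assume linearity, Gaussianity or a finite number of components.

**Definition 4.** A field is *locally driven* if, on some filtered probability space, there are real centred adapted processes $X_k(\phi,t)$, for $k\ge0$ and $\phi\in C_c^\infty(\mathbb R^d)$, with the following properties.

1. They are square-integrable, mean-square continuous and jointly second-order stationary in $t$, and $X_0$ has the same covariance as $u$.
2. For $t\ge0$, each of the following processes is a martingale:
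$$M_k(\phi,t)=X_k(\phi,t)-X_k(\phi,0)-\int_0^tX_{k+1}(\phi,\tau)\,d\tau .$$
3. $M_j(\phi,t)$ and $M_k(\psi,t)$ are uncorrelated whenever $\phi$ and $\psi$ have disjoint supports.

Thus $X_1$ is the drift of the observed quantity, $X_2$ is the drift of $X_1$, and so on. Condition 3 says that shocks arriving at the same instant in separate regions are uncorrelated. For an observable of a Markov system with local generator $\mathcal G$, one takes $X_k=\mathcal G^ku$, provided that these variables have finite variance. In particular, finitely generated fields are locally driven, with $X_k=C(\nabla)A(\nabla)^kX$. Hierarchies of this type are familiar in statistical mechanics (Mori, 1965).

## 3 Characterisations

### 3.1 Locality and ridges

**Theorem 1.** *Every locally driven field is ridge-free. For a regular field, the following are equivalent:*

1. *the field is locally driven;*
2. *the field is ridge-free;*
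3. *all coefficients $c_j$ in (3) are polynomials.*

*In that case, the field is equal in law to a series of independent finitely generated fields, whose drifts $X_k$ can be summed term by term in mean square.*

*Proof.* See Appendix B.2. ∎

The necessity statement covers all mechanisms allowed by Definition 4, while the construction uses only linear Gaussian ones. Non-linearity therefore yields no additional regular covariances.

### 3.2 Finitely many hidden fields

**Theorem 2.** *For a field that is regular or isotropic, the following are equivalent:*

1. *the field is finitely generated;*
2. *the field is ridge-free, and for some stable $p$,*
$$
p(\nabla,\partial_t)R=0\quad\text{as a distribution on }\{t>0\}; \tag{6}
$$
3. *for some stable $p$ and some polynomial $N$,*
$$
S=N/|p|^2. \tag{7}
$$

*If $n$ is the least degree of $p$ in (7), then the least number of components in (4) is $n$ or $n+1$.*

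*Proof.* We represent $N$ by a positive semi-definite matrix that depends rationally on $\xi$ and has no real poles. We then remove its denominators by adding one rapidly relaxing component. The details are in Appendices A.2 and B.3. ∎

Equation (6) is the space-time form of the Yule–Walker equations. By the residue theorem, it holds for every $p$ that satisfies (7).

In contrast to the purely temporal case, a rational spectral density is not enough, because its denominator must split into polynomial causal and anti-causal factors. The polynomial $\omega^2+\lambda^2$ splits in this way, but $\omega^2+\lambda$ is irreducible.

### 3.3 Diffusive and wave-like systems

The extra component in Theorem 2 may involve spatial derivatives of high order. In many cases this can be avoided by using more components.

A stable $p$ of degree $n$ has *spatial order* $\sigma$ if the coefficient of $z^{n-j}$ has degree at most $\sigma j$ for each $j$. Equivalently, its roots are $O(\lambda^{\sigma/2})$. It is *parabolic* if it has spatial order 2 and its roots satisfy $\operatorname{Re}z\le-\gamma\lambda$ for some $\gamma>0$.

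**Theorem 3.**

*(a) Let $\sigma\in\{1,2\}$. An isotropic field is generated by a system (4) with $\deg A\le\sigma$ and constant $\Sigma$ and $C$ if and only if (7) holds with $p$ of spatial order $\sigma$. The eigenvalues of $A(i\xi)$ can then be taken among $-1$ and the roots of $p(i\xi,\cdot)$.*

*(b) Suppose, without assuming isotropy, that $S\asymp D^{-k}$ for some $k\in\mathbb N$ and that (7) holds with $p$ parabolic. Then the field is generated by a system with $\deg A\le2$, constant $\Sigma$ and $C$, and a parabolic characteristic polynomial.*

*Proof.* See Appendix B.4. ∎

For $\sigma=2$ these are advection–diffusion–reaction systems, with cross-diffusion allowed, driven by ordinary white noise. For $\sigma=1$ they are hyperbolic in the sense of Gårding, so that disturbances travel at finite speed (Hörmander, 1983, Chapter 12).

### 3.4 Examples

For $S=|p|^{-2}$, a system with $n$ components suffices. The following examples, based on the polynomial of Motzkin (1967), show that Theorem 2 is sharp in two respects.

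**Proposition 1.** *Let $Q(x,y,\omega)=x^4\omega^2+x^2\omega^4-3x^2y^2\omega^2+2y^6$, and let $n$ be large enough for the densities below to be integrable.*

*(a) The isotropic density $Q(|\xi|,1,\omega)/D^n$ has least degree $n$ in (7), and requires $n+1$ components.*

*(b) For $d\ge2$, the density $Q(\xi_1,\xi_2,\omega)/D^n$ satisfies (7) but is not finitely generated. Hence the assumption of regularity or isotropy cannot be omitted.*

*Proof.* See Appendix B.5. ∎

## 4 Applications

### 4.1 The diffusion-based Matérn family

**Theorem 4.** *Let $u$ have spectral density (1).*

*(a) It is locally driven if and only if $\alpha_e=0$ and $\alpha_t,\alpha_s\in\mathbb N$.*

*(b) It is finitely generated if and only if, in addition, $\alpha_s$ is even.*

*(c) If it is not finitely generated, then on every non-empty open subset of $\mathbb R^d\times\mathbb R$ its law is singular with respect to that of every finitely generated field. The same holds for any field whose spectral density is within constant factors of (1).*

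*Proof.* See Appendix B.6. ∎

Part (c) shows that the obstruction is present in every observation window, and that adjusting the spectrum by bounded factors does not remove it. It also covers the family of Stein (2005), whose densities are comparable to (1) with $\alpha_e=0$.

**Table 1.** Models on $\mathbb R^2\times\mathbb R$. The first four are the examples of Lindgren et al. (2020).

| Model | Type | Locally driven | Finitely generated |
|---|---|---|---|
| DEMF(1,0,2) | Separable, order 1 | no | no |
| DEMF(1,2,1) | Critical diffusion | no | no |
| DEMF(2,0,2) | Separable, order 2 | no | no |
| DEMF(2,2,0) | Iterated diffusion | yes | yes |
| DEMF(2,1,0) | Matérn field on $\mathbb R^3$ | yes | no |

The last model in Table 1 has a local precision operator, but no finite system generates it.

No separable field, inside or outside the family (1), is finitely generated. Its spatial spectral density would have to be proportional to the leading coefficient in $\omega$ of $N$ in (7), and a non-zero polynomial is not integrable.

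### 4.2 Local dynamics with Matérn marginals

The aim behind (1) was to combine physical dynamics, Matérn spatial marginals and control of the temporal smoothness. We now determine how far finite systems can meet this aim.

Up to scaling, a spatial marginal is Matérn with smoothness $\nu_s>0$ if $\int S\,d\omega\propto\lambda^{-\alpha}$, where $\alpha=\nu_s+d/2$ is the operator order. The temporal smoothness index is $\nu_t=\sup\{\beta\ge 0:\int|\omega|^{2\beta}S\,d\xi\,d\omega<\infty\}$. Let $\mathcal W$ denote space-time white noise.

**Theorem 5.**

*(a) A Matérn covariance on $\mathbb R^d$ is the spatial marginal of a finitely generated field if and only if $\alpha\in\mathbb N$. In that case, it is the spatial marginal of the stationary solution to the stable hyperbolic equation*

$$
\sum_{j=0}^{\alpha+1}\binom{\alpha+1}{j}L^{\lfloor j/2\rfloor}\,\partial_t^{\,\alpha+1-j}u=\mathcal W. \tag{8}
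$$

*(b) For $d=2$, there is a finitely generated field with Matérn spatial marginal of smoothness $\nu_s$ and with temporal index $\nu_t$ if and only if $\nu_s\in\mathbb N$ and $\nu_t$ is a positive rational number.*

*(c) If $d=2$, $\nu_s\in\mathbb N$ and $\nu_t+1/2\in\mathbb N$, the field can be chosen so that its temporal marginal is also exactly Matérn.*

*Proof.* See Appendix B.7. ∎

The exponential covariance on the plane has $\alpha=3/2$, so part (a) confirms Whittle's doubt for all systems (4). Whittle's own covariance $|s|K_1(|s|)$ has $\alpha=2$, and is generated at finite speed by

$$
\partial_t^3u+3\partial_t^2u+3L\partial_tu+Lu=\mathcal W.
$$

The simplest case of part (c) is an iterated diffusion with random sources and fluxes,

$$
(\partial_t+L)^2u=\mathcal W_0+\partial_{s_1}\mathcal W_1+\partial_{s_2}\mathcal W_2, \tag{9}
$$

where the three white noises are independent. Its spectral density is proportional to $\lambda/D^2$, so it is formally DEMF$(2,2,-1)$. Integration over $\omega$ gives a multiple of $\int_{|t|}^\infty\tau e^{-\lambda\tau}d\tau$, and hence the correlation function is

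$$
\int_{|t|}^\infty\exp\Big(-\tau-\frac{|s|^2}{4\tau}\Big)\,d\tau .
$$

This equals $|s|K_1(|s|)$ at $t=0$ and $e^{-|t|}$ at $s=0$. The local model (9) thus has exactly the same spatial and temporal marginals as the standard separable model DEMF(1,0,2).

## 5 Discussion

For regular spectra, the existence of a local mechanism can be decided from the covariance alone. The absence of ridges is equivalent to locality, and a stable Yule–Walker equation is then equivalent to a finite number of hidden fields. Equations (8) and (9) show that locality is compatible with exact Matérn marginals. Both involve only integer-order derivatives and white noise, so they are natural candidates for finite element discretisation. We have not studied their performance on data.

The negative results concern arbitrarily fine scales, and do not say that the excluded models are poor approximations at a fixed resolution. Indeed, iterating Step 2 of Appendix B.2 shows that every regular covariance is a uniform limit of finitely generated ones. When there is a ridge, it is the convergence of the drifts that fails.

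Definition 4 requires drifts of finite variance. It therefore excludes fractional orders in time, and mechanisms whose drifts are too singular. We have also not treated multivariate observations, variable coefficients, or the general anisotropic spectrum with zeros. Proposition 1(b) shows that the last case requires further conditions.

## A Positive polynomials

### A.1 Standard results

We use the following published results.

**(P1)** A continuous semialgebraic function on $\mathbb R^d$ is bounded by a weight. If $\epsilon\ge0$ is such a function and the polynomial $\delta$ vanishes wherever $\epsilon$ does, then $\delta^{2j}/\epsilon$ extends continuously to $\mathbb R^d$ for large $j$ (Bochnak et al., 1998, Section 2.6).

**(P2)** A real polynomial without real zeros divides $1+\sum g_j^2$ for some real polynomials $g_j$. This is the real Nullstellensatz (Bochnak et al., 1998, Chapter 4).

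**(P3)** A non-negative polynomial in $(\xi,\omega)$ is a sum of squares in $\mathbb R(\xi)[\omega]$. This combines Artin's theorem (Bochnak et al., 1998, Section 6.1) with the theorem of Cassels (1964).

**(P4)** A polynomial in $(r,v)$ that is non-negative on $\mathbb R\times[0,1]$ equals $f_0+v(1-v)f_1$, where $f_0$ and $f_1$ are sums of squares of polynomials (Marshall, 2010).

**(P5)** If $F$ is a positive definite form on a Euclidean space, then $|x|^{2j}F(x)$ is a sum of squares of polynomials for large $j$ (Reznick, 1995).

**(P6)** If the members of a semialgebraic family of sets indexed by $T$ have finite volume, then this volume is a polynomial in globally subanalytic functions of $T$ and their logarithms (Comte et al., 2000). For large $T$, it is therefore a polynomial in $\log T$ whose coefficients are convergent Puiseux series in $1/T$.

If $p$ is stable of degree $n$, then (P1) gives a weight $\mu$ with $\mu^{-1}\le|p|^2/(1+\omega^2)^n\le\mu$. Long division in $\omega$ then shows that every density (7) has an expansion of the form (3) with polynomial coefficients.

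### A.2 Gram matrices

A *Gram matrix* of a real polynomial $N(\xi,\omega)$ is a real symmetric matrix $G(\xi)$, indexed from 0, such that $N=\sum_{j,k}G_{jk}\omega^{j+k}$. We call $N$ *admissible* if it has a Gram matrix that is polynomial in $\xi$ and positive semi-definite for all $\xi$.

Admissibility is preserved under multiplication by the square of a polynomial. If $N$ has degree $2m$ in $\omega$, then all rows of a positive semi-definite Gram matrix with index above $m$ vanish, as one sees by working down from the last diagonal entry.

**Lemma 1.** *A field is generated by a system with $n$ components if and only if $|q|^2S$ is an admissible polynomial for some stable $q$ of degree $n$.*

*Proof.* Given (4), let $q=\det(zI-A)$. Then $qC(zI-A)^{-1}=\sum_{j<n}z^jh_j$ for polynomial row vectors $h_j$. By (5), the real part of the matrix $(i^{j-k}h_j\Sigma h_k^*)$ is a polynomial positive semi-definite Gram matrix of $|q|^2S$.

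Conversely, let $G$ be such a matrix. Since $S$ is integrable, $|q|^2S$ has degree at most $2n-2$ in $\omega$, so we may take $G$ of size $n$. Put

$$
\Sigma^0_{jk}=i^{k-j}G_{jk},\qquad \Sigma(\xi)=\tfrac12\{\Sigma^0(\xi)+\overline{\Sigma^0(-\xi)}\}.
$$

Then $\Sigma$ is the spectral density of a real noise $\eta$. Since $|q|^2S$ is even, we have $\sum_{j,k}(i\omega)^j(-i\omega)^k\Sigma_{jk}=|q|^2S$. Write $q=z^n+\sum_{j<n}q_jz^j$ and consider

$$
\partial_tY_j=Y_{j-1}-q_j(\nabla)Y_{n-1}+\eta_j,\qquad 0\le j<n,\qquad Y_{-1}=0 .
$$

This system has characteristic polynomial $q$, and $q(\nabla,\partial_t)Y_{n-1}=\sum_j\partial_t^j\eta_j$. Hence $Y_{n-1}$ has spectral density $S$. ∎

In the next two lemmas, $N\ge0$ is a non-zero polynomial of degree $2m$ in $\omega$, with leading coefficient $\ell(\xi)$. We assume that

$$
\text{either } d=1,\quad\text{or } N>0 \text{ and } \ell>0 \text{ everywhere.} \tag{10}
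$$

Let $\mathcal O$ be the ring of rational functions of $\xi$ that can be written with a denominator without real zeros. The first lemma is a version of the theorem of Cassels with parameters.

**Lemma 2.** *Under (10), $N$ has a positive semi-definite Gram matrix with entries in $\mathcal O$.*

*Proof.* If $d=1$, then (P3) gives $a(\xi)^2N=\sum h_j^2$ for polynomials $a\ne0$ and $h_j$. At a real zero $\xi_0$ of $a$, every $h_j(\xi_0,\cdot)$ vanishes, so the factor $\xi-\xi_0$ can be cancelled. After finitely many steps, $a$ has no real zeros.

In the second case, (P2) gives $\sum_{j=1}^Jg_j^2\equiv-1\pmod N$. Take anticommuting real symmetric matrices $E_1,\dots,E_J$ with $E_j^2=I$. Such matrices exist in size $n_0=2^J$, as tensor products of real Pauli matrices. Then $K=\sum g_jE_j$ satisfies $K^\top K\equiv-I\pmod N$.

We seek vectors $v,w\in\mathcal O[\omega]^{n_0}$ of degree at most $m$, with prescribed coefficients $v_m,w_m$ of $\omega^m$, such that

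$$
w\equiv Kv\pmod N .
$$

Since $\ell$ is a unit in $\mathcal O$, we can divide by $N$ with remainder. The congruence is therefore a system of $2mn_0$ linear equations over $\mathcal O$ for the $2mn_0$ lower coefficients.

Fix $\xi$. For any real solution, $|v|^2+|w|^2$ is divisible by $N$ and has degree at most $2m$. Hence

$$
|v|^2+|w|^2=(|v_m|^2+|w_m|^2)\,N/\ell .
$$

In particular, $v_m=w_m=0$ forces $v=w=0$. The determinant of the linear system thus vanishes at no real $\xi$, and is a unit in $\mathcal O$. Solving the system with a constant unit vector $v_m$ and $w_m=0$ gives $N=\ell(|v|^2+|w|^2)$, which yields the required matrix. ∎

**Lemma 3.** *Under (10), there is an even polynomial $b(\xi)>0$ such that $(\omega^2+b^2)N$ is admissible.*

*Proof.* If $d=1$, we may divide out square factors and assume that $N$ is square-free. Its real zeros are then singular points of a reduced plane curve, so there are finitely many of them.

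Let $\Theta=\sum_{j=0}^m\omega^{2j}$ and $\epsilon(\xi)=\inf_\omega N/\Theta$. The ratio $N/\Theta$ extends continuously to $\omega=\infty$ with value $\ell$, so $\epsilon$ is continuous and semialgebraic. In the second case of (10), $\epsilon>0$ and we put $\delta=1$. If $d=1$, then $\epsilon$ has finitely many zeros, and we let $\delta$ be a high power of the monic polynomial with exactly these roots.

By (P1), there is a weight $\mu$ with $\mu N\ge2\delta^2\Theta$. Lemma 2 applies to $\mu N-\delta^2\Theta$. Consequently $N$ has a Gram matrix $G$ over $\mathcal O$, of size $m+1$, with

$$
G\succeq\delta^2\mu^{-1}I .
$$

Let $a$ be a common denominator of $G$ without real zeros. Choose a polynomial $a'$ with $aa'\equiv1\pmod{\delta^2}$. This is trivial if $\delta=1$, and is possible for $d=1$ because $\delta$ has only real roots. Let $G^0$ be any polynomial Gram matrix of $N$ of size $m+1$, not necessarily semi-definite, and set

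$$
\widetilde G=aa'G+(1-aa')G^0=G+\delta^2H .
$$

Then $\widetilde G$ is a polynomial Gram matrix of $N$, and $H$ has entries in $\mathcal O$. Moreover $H_{mm}=0$, because both $G$ and $\widetilde G$ have last diagonal entry $\ell$.

By (P1), we can choose a weight $\mu'$ such that $b=\{a(\xi)a(-\xi)\}^2\mu'$ satisfies $b\ge\mu\sum_{j,k}|H_{jk}|$. For $y=(y_0,\dots,y_{m+1})$, let $y_+=(y_1,\dots,y_{m+1})$ and $y_-=(y_0,\dots,y_m)$. Consider the quadratic form

$$
y_+^\top\widetilde Gy_++b^2\,y_-^\top Gy_- .
$$

Its coefficients are polynomials in $\xi$, and it equals $(\omega^2+b^2)N$ when $y_j=\omega^j$. Since $H_{mm}=0$, each term of $y_+^\top Hy_+$ contains a coordinate of $y_-$. The form is therefore at least

$$
\delta^2\mu^{-1}\big(|y_+|^2-b|y_+||y_-|+b^2|y_-|^2\big)\ge0 .\qquad∎
$$

## B Collected proofs

### B.1 Preliminaries

Let $\tilde\phi(\xi)=\int e^{i\xi\cdot s}\phi(s)\,ds$ and $\Phi=\tilde\phi\,\overline{\tilde\psi}$. Then

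$$
r_{\phi\psi}(t)=\int e^{i\omega t}F(\omega)\,d\omega,\qquad F(\omega)=\int\Phi(\xi)S(\xi,\omega)\,d\xi . \tag{11}
$$

Suppose that a tempered distribution $T$ on $\mathbb R^d$ satisfies $\iint\phi(s)\psi(s')T(s-s')\,ds\,ds'=0$ for all $\phi,\psi$ with disjoint supports. Letting $\psi$ tend to a point mass shows that $T$ is supported at the origin. In particular, a polynomially bounded function $c$ with $\int\Phi c\,d\xi=0$ for all such pairs equals a polynomial almost everywhere.

**Lemma 4.** *Let $F\in L^1(\mathbb R)$ satisfy $\omega^aF(\omega)\to\gamma\ne0$ as $\omega\to+\infty$, and let $r(t)=\int e^{i\omega t}F(\omega)\,d\omega$. Then $r\notin C^\infty(\mathbb R)$. If $r$ is even and smooth on $[0,\infty)$, then $a$ is an even integer.*

*Proof.* Let $\chi\in C_c^\infty(\mathbb R)$ be even with $\chi(0)=1$. The Fourier transform of $\chi r$, suitably normalised, is the convolution of $F$ with a Schwartz function of integral one. It is therefore asymptotic to $\gamma\omega^{-a}$. By integration by parts, it decreases faster than every power if $r$ is smooth. If $r$ is even and smooth on $[0,\infty)$, it has an asymptotic expansion in even powers of $1/\omega$. ∎

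**Lemma 5.** *If (7) holds, there is a unique $p$ of least degree in (7). It divides every other choice of $p$, and it is isotropic if $S$ is.*

*Proof.* Write $S=N_0/P$ in lowest terms over $\mathbb C$. For any $p$ in (7), $P$ divides the product of $p(i\xi,i\omega)$ and its conjugate. We may therefore write $P=P_+P_-$, where both factors are monic in $\omega$, $P_+$ divides $p(i\xi,i\omega)$, and $P_-$ divides the conjugate.

The resultant of $N_0$ and $P$ with respect to $\omega$ is a non-zero polynomial. Hence, for almost every $\xi$, the roots of $P_+(\xi,\cdot)$ are exactly the poles of $S(\xi,\cdot)$ in the upper half-plane, with multiplicities. Thus $P_+$ is determined by $S$, and is isotropic if $S$ is. Since $S$ is real, $P_-$ is the conjugate of $P_+$. Since $S$ is even, the roots $\omega_j$ at $\xi$ become $-\bar\omega_j$ at $-\xi$.

With $n=\deg_\omega P_+$, the equation $p_0(i\xi,i\omega)=i^nP_+(\xi,\omega)$ therefore defines a real stable polynomial $p_0$. It divides $p$, and $|p_0|^2S=N_0$. ∎

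### B.2 Proof of Theorem 1

*Locally driven fields are ridge-free.* Let $r_{jk}(t)=\operatorname E\{X_j(\phi,t)X_k(\psi,0)\}$. The martingale property and stationarity give, for $t\ge0$,

$$
r_{jk}(t)=r_{jk}(0)+\int_0^tr_{j+1,k}(\tau)\,d\tau,\qquad r_{jk}(-t)=r_{jk}(0)+\int_0^tr_{j,k+1}(-\tau)\,d\tau .
$$

For any $\phi$ and $\psi$, the function $r_{00}=r_{\phi\psi}$ is thus smooth on both closed half-lines. Its $n$th derivatives at $0+$ and $0-$ are $r_{n0}(0)$ and $(-1)^nr_{0n}(0)$.

The increments of $X_j(\phi,\cdot)$ and $X_k(\psi,\cdot)$ over $[0,t]$ have covariance

$$
2r_{jk}(0)-r_{jk}(t)-r_{jk}(-t)=-t\{r_{j+1,k}(0)+r_{j,k+1}(0)\}+o(t).
$$

Each increment is a martingale term that tends to zero in $L^2$, plus a drift term of norm $O(t)$. If the supports are disjoint, the martingale terms are uncorrelated, so the covariance is $o(t)$. Hence $r_{j+1,k}(0)=-r_{j,k+1}(0)$ for all $j$ and $k$. All one-sided derivatives of $r_{00}$ at zero therefore agree.

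*Condition 2 implies condition 3.* By (3), the function $F$ in (11) has an expansion in powers $\omega^{-j}$, with coefficients $\int\Phi c_j\,d\xi$. If the supports are disjoint, these all vanish by Lemma 4. So each $c_j$ is a polynomial almost everywhere. By continuity of $S$, (3) holds everywhere with these polynomials.

*Condition 3 implies condition 1.* Let $\mathcal C_k$ be the class of regular densities of order $k$ with polynomial coefficients. We construct the series by alternating two steps.

*Step 1. For $S\in\mathcal C_k$, there is a finitely generated $S'$ with $S-S'\in\mathcal C_{k+1}$.*

Enlarge $\mu$ so that $\mu\ge\mu_{2k+2}$, and let $\ell=c_{2k}\ge1/\mu$. Choose a weight $\mu'\ge c_{2k+1}^2/(2\ell)$. Then

$$
V=\ell\omega^2+c_{2k+1}\omega+\mu'\ge\ell\omega^2/2 .
$$

This polynomial is even in $(\xi,\omega)$. It is admissible because it is a non-negative quadratic in $\omega$. For a weight $b$, put $S'=V/(\omega^2+b^2)^{k+1}$. When $|\omega|\ge1$,

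$$
\omega^{2k+2}(S-S')\ge V-\mu'-\mu-\frac{V\omega^2}{\omega^2+b^2}\ge\frac\ell4\min(\omega^2,b^2)-\mu'-\mu .
$$

Choose a weight $\Omega$ with $\ell\Omega^2/4\ge\mu'+\mu+1$. If $b\ge\Omega$, the right-hand side is at least 1 for $|\omega|\ge\Omega$. For $|\omega|\le\Omega$, (2) gives $S'\le V/b^2\le S/2$ once $b$ is large enough.

Thus $S-S'$ satisfies the lower bound in (2) with order $k+1$. It satisfies the upper bound and (3) because the expansions of $S$ and $S'$ agree in their first two terms. Finally, $S'$ is finitely generated by Lemma 1, with $q=(z+b)^{k+1}$.

*Step 2. For any regular $S$ and any ball, there is a finitely generated $S''$ with $S''\le4S/9$ everywhere and $S''\ge S/9$ on the ball.*

By (2), $SD^K\ge\gamma>0$ for some $K\in\mathbb N$. Let $g_0=\chi(SD^K)^{1/2}/2$, where $0\le\chi\le1$ is continuous, even, compactly supported, and equal to one on the ball.

The functions $1/D$, $\omega/D$ and $\xi_j/D$ vanish at infinity and separate points, and the first has no zeros. By the Stone–Weierstrass theorem, there is a function $g=h/D^J$, with $h$ a polynomial, such that $|g-g_0|\le\gamma^{1/2}/6$ everywhere. By symmetrising, we may take $g$ even. Then $S''=g^2D^{-K}$ satisfies both bounds. It is finitely generated by Lemma 1, with $q=(z+\lambda)^{2J+K}$. If $S\in\mathcal C_k$, then also $S-S''\in\mathcal C_k$.

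*The series.* Apply the two steps alternately to the successive remainders, using balls that increase to the whole space. The remainders tend to zero pointwise, and their orders tend to infinity. So $S=\sum_iS_i$ with each $S_i$ finitely generated.

Realise the terms by independent systems, with outputs $u_i$, drifts $X_k^{(i)}$ and martingales $M_k^{(i)}$. Fix $k$. For $I$ large, the remainder $\sum_{i>I}S_i$ has order at least $k+2$, so

$$
\sum_{i>I}\int|\tilde\phi|^2(1+\omega^2)^{k+1}S_i\,d\xi\,d\omega<\infty .
$$

For $i>I$, the process $u_i(\phi,\cdot)$ is therefore $k+1$ times differentiable in mean square. The Brownian motions $M_0^{(i)},\dots,M_k^{(i)}$ must then vanish, and $X_j^{(i)}=\partial_t^ju_i$ for $j\le k+1$.

The same bound shows that $X_j=\sum_iX_j^{(i)}$ converges in mean square, uniformly in $t$. Each $M_k$ is a finite sum of the $M_k^{(i)}$. Definition 4 thus holds in the filtration generated by all the noises. ∎

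### B.3 Proof of Theorem 2

*Condition 1 implies condition 2.* The field is ridge-free by Theorem 1. For each $\xi$ and $t\ge0$,

$$
\int e^{i\omega t}S\,d\omega=Ce^{tA}\Pi C^*,\qquad A\Pi+\Pi A^*=-2\pi\Sigma, \tag{12}
$$

with $A$ and $C$ evaluated at $i\xi$. The Cayley–Hamilton theorem gives (6) with $p=\det(zI-A)$.

*Condition 2 implies condition 3.* Let $T=p(\nabla,\partial_t)p(-\nabla,-\partial_t)R$. By (6) and the evenness of $R$, this distribution is supported in $\{t=0\}$.

Let $\phi$ and $\psi$ have disjoint supports. Then $\iint\phi(s)\psi(s')T(s-s',t)\,ds\,ds'$ is a finite linear combination of derivatives of functions $r_{\phi'\psi}$, where $\phi'$ is a derivative of $\phi$. It is smooth and supported at $t=0$, so it vanishes. As in Appendix B.1, it follows that $T$ is supported at the origin. Its Fourier transform, which is a multiple of $|p|^2S$, is a polynomial.

*Condition 3 implies condition 1.* Take $p$ of least degree $n$. If $S$ is regular of order $k$, then (2) shows that $N>0$ and that $N(\xi,\cdot)$ has degree $2n-2k$ for every $\xi$. So (10) holds, and Lemma 3 applies.

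If $S$ is isotropic, then so is $N$, by Lemma 5. Apply Lemma 3 to the restriction of $N$ to the line $\xi=(r,0,\dots,0)$. Average the resulting Gram matrix over $r\mapsto-r$, and substitute $r^2=|\xi|^2$.

In both cases, $(\omega^2+b^2)N$ is admissible for an even polynomial $b>0$. The polynomial $q=(z+b)p$ is real and stable of degree $n+1$, so Lemma 1 gives a system with $n+1$ components. By the same lemma, every system has at least $n$ components. ∎

### B.4 Proof of Theorem 3

For necessity in (a), take $p=\det(zI-A)$. For sufficiency, we first find a suitable $q$ for which $|q|^2S$ is a sum of squares.

*Sums of squares in case (a).* By Lemma 5, we may assume that $p$ is isotropic. Then $N=N_1(|\xi|^2,\omega^2)$, where $N_1$ has degree $m$, say, in its second argument. The polynomial $v^mN_1\{r^2,(1-v)/v\}$ is non-negative on $\mathbb R\times[0,1]$.

Apply (P4) and substitute $v=1/(1+\omega^2)$, for which $v(1-v)$ is a square. This shows that $(1+\omega^2)^jN_1(r^2,\omega^2)$ is a sum of squares of polynomials for some $j$. Averaging over $r\mapsto-r$ turns each square into $f(r^2,\omega)^2+r^2g(r^2,\omega)^2$. After the substitution $r^2=|\xi|^2$, this is a sum of squares in $(\xi,\omega)$. Put $e=1$ and $q=(z+e)^jp$.

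*Sums of squares in case (b).* Parabolicity gives $|p|^2\asymp D^{\deg p}$, so $N\asymp D^m$ for an integer $m\ge0$. After multiplying $p$ by $(z+\lambda)^2$, we may assume that $m\ge2$.

Let $Y=(1,\xi)(1,\xi)^\top$, so that $D=\omega^2+\|Y\|^2$ in the Frobenius norm. Each monomial $\omega^j\xi^\beta$ of $N$ has $2j+|\beta|\le4m$, and is therefore $\omega^j$ times a product of $2m-j$ entries of $Y$. Thus $N=F(\omega,Y)$ for a form $F$ of degree $2m$ in a scalar and a symmetric matrix.

By homogeneity and continuity, $F\ge\gamma(\omega^2+\|Y\|^2)^m$ whenever $Y$ has rank at most one, for some $\gamma>0$. Let $E(Y)$ be the sum of the squared $2\times2$ minors of $Y$. By compactness of the unit sphere, $F+M(\omega^2+\|Y\|^2)^{m-2}E$ is positive definite for large $M$. Applying (P5) and substituting back shows that $D^jN$ is a sum of squares for some $j$. Put $\sigma=2$, $e=\lambda$ and $q=(z+e)^jp$.

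*Construction of the system.* Let $n$ be the degree of $q$. Since $|q|^2S$ is even, we can split each square into the squares of its even and odd parts. Hence

$$
S=\sum_l|h_l(i\xi,i\omega)|^2/|q|^2
$$

for real polynomials $h_l(\zeta,z)$. It suffices to realise one term $|h|^2/|q|^2$, since independent systems can be joined.

Give $\zeta$ weight 1 and $z$ weight $\sigma$, and let $w$ be the weighted degree of $h$. We have $|q|^2=O\{(\omega^2+\lambda^\sigma)^n\}$, so integrability implies $2w-2\sigma n+d+\sigma<0$. For $\sigma\in\{1,2\}$, this gives $w\le\sigma(n-1)$.

Change variables to $y=z+e$, which preserves these degree bounds. Let $\mathbf m$ be the vector of all monomials $y^j\zeta^\beta$ with $\sigma j+|\beta|\le\sigma(n-1)$, and let $B$ be the coordinate vector of the entry $y^{n-1}$.

For $j<n-1$, the product of $y$ and $y^j\zeta^\beta$ is an entry of $\mathbf m$ of degree $j+1$ in $y$, multiplied by a monomial in $\zeta$ of degree at most $\sigma$. This defines a nilpotent matrix $A_0(\zeta)$ of degree at most $\sigma$ with $(yI-A_0)\mathbf m=y^nB$. In the same way, $y^n-q=a^\top\mathbf m$ for a vector $a(\zeta)$ of degree at most $\sigma$.

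Put $A=A_0+Ba^\top-eI$. If $\mathbf m$ has length $K$, then

$$
(zI-A)\mathbf m=qB,\qquad \det(zI-A)=y^K(1-a^\top\mathbf m/y^n)=(z+e)^{K-n}q .
$$

Finally, $h=C\mathbf m$ for a constant row vector $C$, so that $C(zI-A)^{-1}B=h/q$. Taking $\eta$ to be a constant multiple of $B\mathcal W$ completes the proof. ∎

### B.5 Proof of Proposition 1

The inequality between arithmetic and geometric means gives $Q\ge0$. We first show that $Q(x,1,\omega)$ is not admissible. A polynomial positive semi-definite Gram matrix would have

$$
G_{00}=2,\qquad G_{22}=x^2,\qquad G_{11}+2G_{02}=x^4-3x^2 .
$$

The inequality $G_{02}^2\le2x^2$ forces $G_{02}$ to be a constant multiple of $x$. Then $G_{11}(1)+G_{11}(-1)=-4$, which is impossible.

(a) The numerator is positive at $\omega=i\lambda$, so the density has a pole of order $n$ there. The least degree is therefore $n$, and is attained only by $p=(z+\lambda)^n$. By Lemma 1, a system with $n$ components would make $Q(|\xi|,1,\omega)$ admissible. Restriction to a coordinate axis gives a contradiction.

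(b) Suppose that $N=|q|^2Q/D^n$ is admissible for a stable $q$, with Gram matrix $G$. As $\varepsilon\to0$, we have $\varepsilon^{-6}N(\varepsilon\xi,\varepsilon\omega)\to q(0,0)^2Q$, where $q(0,0)\ne0$.

The rescaled polynomials have the positive semi-definite Gram matrices $\varepsilon^{j+k-6}G_{jk}(\varepsilon\xi)$. For fixed $\xi$, these stay bounded, because integration over $0\le\omega\le1$ pairs them with the positive definite Hilbert matrix. Their entries are Laurent polynomials in $\varepsilon$ with coefficients polynomial in $\xi$, so they converge to polynomials. Hence $Q(\xi_1,\xi_2,\omega)$ is admissible, and setting $\xi_2=1$ gives a contradiction. ∎

### B.6 Proof of Theorem 4

*Part (a).* Sufficiency follows from Theorem 1, since the coefficients $c_j$ are constant multiples of integer powers of $\lambda^{\alpha_s}$.

Conversely, let the field be locally driven, and let $\phi$ and $\psi$ have disjoint supports. In (11), $\omega^{2\alpha_t}F(\omega)\to\int\Phi\lambda^{-\alpha_e}d\xi$. This limit is zero by Theorem 1 and Lemma 4. So $\lambda^{-\alpha_e}$ is a polynomial, and $\alpha_e=0$. Finite variance then requires $\alpha_s>0$.

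Since $\int\Phi\,d\xi=0$, we now have $\omega^{2\alpha_t+2}F(\omega)\to-\alpha_t\int\Phi\lambda^{\alpha_s}d\xi$. The same argument gives $\alpha_s\in\mathbb N$. Finally, $r_{\phi\phi}$ is even, and is smooth on $[0,\infty)$ by Appendix B.2. Lemma 4 gives $\alpha_t\in\mathbb N$.

*Parts (b) and (c).* Sufficiency in (b) follows from Lemma 1 with $q=(z+\lambda^{\alpha_s/2})^{\alpha_t}$. For the remaining claims, let $S$ be comparable to (1). Suppose that, on some open set, its law is not singular with respect to that of a finitely generated field with density $S_0=N/|p|^2$. We show that $\alpha_e=0$, $\alpha_t\in\mathbb N$ and $\alpha_s\in2\mathbb N$.

Gaussian laws that are not singular are equivalent, and they then give uniformly comparable variances to all linear functionals (Ibragimov and Rozanov, 1978, Chapter III). Apply this to the real and imaginary parts of a fixed test function in the open set, multiplied by plane waves. We obtain $S_0*\kappa\asymp S*\kappa$ for a Schwartz function $\kappa\ge0$ of integral one. Under a shift of its argument, (1) changes by a factor that is at most polynomial in the shift. Hence

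$$
S_0*\kappa\asymp\lambda^{-\alpha_e}(\omega^2+\lambda^{\alpha_s})^{-\alpha_t}. \tag{13}
$$

Let $\ell$ be the leading coefficient of $N$, and let $2k=2\deg p-\deg_\omega N$. Then $S_0\le\mu(1+\omega^2)^{-k}$ for a weight $\mu$. By dominated convergence, as $\omega\to\infty$,

$$
\omega^{2k}(S_0*\kappa)(\xi,\omega)\to\int\ell(\xi-\xi')\kappa(\xi',\omega')\,d\xi'\,d\omega' .
$$

The limit is a positive polynomial in $\xi$. Comparison with (13) gives $\alpha_t=k$ and $\alpha_e=0$, and hence $\alpha_s>0$.

Now give $\xi$ weight 1 and $\omega$ weight $\alpha_s$. Let $N_\infty$ and $p_\infty$ be the parts of $N$ and $p$ of highest weighted degree. Near a point where neither vanishes, $S_0(\rho\xi,\rho^{\alpha_s}\omega)$ is uniformly asymptotic to a power of $\rho$ times $N_\infty/|p_\infty|^2$ as $\rho\to\infty$.

The same asymptotics hold for $S_0*\kappa$ at that point. Indeed, the dilated neighbourhood contains a ball about the dilated point whose radius grows as a power of $\rho$. Since $S_0$ is integrable, the contribution from outside this ball decreases faster than every power. So (13) gives

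$$
N_\infty/|p_\infty|^2\asymp(\omega^2+|\xi|^{2\alpha_s})^{-\alpha_t}
$$

off the zeros of $N_\infty p_\infty$.

Fix $\xi\ne0$ such that neither polynomial vanishes identically in $\omega$. The left-hand side is then a bounded non-constant rational function of $\omega$, so it has a non-real pole. Thus the polynomial $P(r,z)=p_\infty(ir\xi,z)$ has a root $z_0$ at $r=1$ with $\operatorname{Re}z_0\ne0$.

The last step adapts a classical argument for hyperbolic polynomials (Hörmander, 1983, Chapter 12). If $w$ is the weighted degree of $p$, then

$$
P(e^\tau,e^{\alpha_s\tau}z)=e^{w\tau}P(1,z)\qquad\text{for all }\tau\in\mathbb C .
$$

Taking $\tau=i\pi j$ shows that $e^{i\pi j\alpha_s}z_0$ is a root of the non-zero polynomial $P((-1)^j,\cdot)$, for every $j\in\mathbb Z$. By stability and Hurwitz's theorem, all these roots satisfy $\operatorname{Re}z\le0$. In particular, $\operatorname{Re}z_0<0$.

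Suppose that $e^{i\pi\alpha_s}\ne1$. The continuous function $g\mapsto\operatorname{Re}(gz_0)$ then has mean zero over the closed group generated by $e^{i\pi\alpha_s}$. But it is non-positive on this group and negative at $g=1$, which is a contradiction. Hence $\alpha_s$ is even. ∎

### B.7 Proof of Theorem 5

*An integral identity.* For $k\in\mathbb N$ and $\theta>0$, let

$$
P_\theta(z)=\tfrac12\{(1+\theta)(z+1)^k+(1-\theta)(z-1)^k\}=U(z)+\theta V(z).
$$

This polynomial is monic. It has no roots with $\operatorname{Re}z\ge0$, since there $|z-1|\le|z+1|$. The polynomials $U$ and $V$ have opposite parities, so $|P_\theta(i\omega)|^2=|U(i\omega)|^2+\theta^2|V(i\omega)|^2$. We use the following identity of Bernstein–Szegő type:

$$
\int\frac{\omega^{2j}\,d\omega}{|P_\theta(i\omega)|^2}=\frac1\theta\int\frac{\omega^{2j}\,d\omega}{(1+\omega^2)^k},\qquad j=0,\dots,k-1. \tag{14}
$$

To prove it, put $\varrho=(\theta-1)/(\theta+1)$ and $B(z)=\{(z-1)/(z+1)\}^k$. For $z=i\omega$, the series for the Poisson kernel gives

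$$
|P_\theta|^{-2}=\theta^{-1}(1+\omega^2)^{-k}\sum_{l\in\mathbb Z}\varrho^{|l|}B^l .
$$

For $l\ge1$, the function $z^{2j}(1-z^2)^{-k}B^l$ is analytic in the closed right half-plane and is $O(|z|^{-2})$. Its integral along the imaginary axis is therefore zero. The terms with $l\le-1$ are complex conjugates of these, which proves (14). Write $I_k=\int(1+\omega^2)^{-k}d\omega$.

*Part (a).* By (12), the spatial spectral density of a finitely generated field is $C\Pi C^*$, which is rational in $\xi$. The function $\lambda^{-\alpha}$ is rational only for integer $\alpha$.

Conversely, let $k=\alpha+1$. The symbol of (8) is $p=\lambda^{k/2}P_\theta(\theta z)$ with $\theta=\lambda^{-1/2}$. It is stable and has spatial order 1, so it is hyperbolic. By (14), $\int|p|^{-2}d\omega=\lambda^{-k}\theta^{-2}I_k=I_k\lambda^{-\alpha}$.

*Part (b).* The condition on $\nu_s$ follows from (a). The tail $\int_{|\omega|>T}S\,d\xi\,d\omega$ is the volume of a semialgebraic set. By (P6), it is asymptotic to $\gamma T^{-r}(\log T)^j$, where $\gamma>0$, $r$ is rational and $j\ge0$. It tends to zero, so $r>0$, and $\nu_t=r/2$.

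Conversely, let $\alpha=\nu_s+1$, and choose integers $a>\alpha$ and $g\ge1$ with $\nu_t=(a-1)/(2g)$. Choose $k>\nu_t+1$ with $g(2k-1)\ge a$, and put

$$
S=\frac{\lambda^{g(2k-1)-a}}{(\omega^2+\lambda^{2g})^k}+\frac{\lambda^{a-\alpha}-1}{|P_{\lambda^a}(i\omega)|^2}.
$$

The two terms have spatial marginals $I_k\lambda^{-a}$ and $I_k(\lambda^{-\alpha}-\lambda^{-a})$, which sum to $I_k\lambda^{-\alpha}$. Both are finitely generated by Lemma 1.

For $0\le\beta<k-1/2$, the integral over $\omega$ of $|\omega|^{2\beta}$ times the first term is a multiple of $\lambda^{2g\beta-a}$. This is integrable over $\mathbb R^2$ exactly when $\beta<\nu_t$. By (14), the second term has temporal index at least $k-1>\nu_t$. So the sum has index $\nu_t$.

*Part (c).* Let $k=\nu_t+1/2$ and

$$
S=-\frac{\partial}{\partial\lambda}\,|P_{\lambda^{\nu_s}}(i\omega)|^{-2}=\frac{2\nu_s\lambda^{2\nu_s-1}|V(i\omega)|^2}{|P_{\lambda^{\nu_s}}(i\omega)|^4}.
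$$

For almost every $\omega$ and every $\lambda_0\ge1$, we have $\int_{\lambda_0}^\infty S\,d\lambda=|P_{\lambda_0^{\nu_s}}(i\omega)|^{-2}$. On the plane, this gives

$$
\int S\,d\xi=\pi\int_1^\infty S\,d\lambda=\pi(1+\omega^2)^{-k},
$$

which is the Matérn density with smoothness $\nu_t$. By Tonelli's theorem and (14), $\int_{\lambda_0}^\infty\int S\,d\omega\,d\lambda=I_k\lambda_0^{-\nu_s}$. Hence $\int S\,d\omega=\nu_sI_k\lambda^{-\nu_s-1}$, which is the Matérn density with smoothness $\nu_s$. The numerator of $S$ is admissible, so the field is finitely generated by Lemma 1 with $q=P_{\lambda^{\nu_s}}^2$. ∎
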